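# Convexity and the Size of Artifacts in Fourier Soft-Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the Fourier soft-shrinkage $R_\alpha\chi_D$ of the characteristic function of a planar set can become as the threshold $\alpha$ tends to zero. If $D$ is bounded by a smooth Jordan curve whose curvature has only simple zeros, then $R_\alpha\chi_D$ stays uniformly bounded if and only if $D$ is convex. Otherwise its supremum grows at least like $\alpha^{-1/9}$. For centrally symmetric convex bodies $K$, without any smoothness, we prove $\|R_\alpha\chi_K\|_\infty\le C\log^2(2+|K|/\alpha)$ with an absolute constant. This is order-optimal: at the tip of a right-angled lens the value is asymptotic to $\log^2(1/\alpha)/(36\pi^2)$. The largest growth possible for bounded integrable images of bounded variation is $\alpha^{-1/3}$, and an annulus attains it. These growth rates persist under $\mathbb L^2$-noise of level at most $\alpha^{2/3}$.

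## 1 Introduction

A simple way to denoise an image is to suppress its small Fourier coefficients. Justen and Ramlau [1] analyzed the Fourier soft-shrinkage operator
$$R_\alpha=\mathcal F^{-1}S_\alpha\mathcal F,\qquad S_\alpha z=\max\{|z|-\alpha,0\}\,\frac z{|z|},$$
and proved convergence and order-optimal rates in the norm $\|\hat g\|_1$. Their hypothesis $\hat g\in\mathbb L^1$ excludes images with edges. When they turn to wavelets, they remark that Fourier methods spread artifacts over the entire picture.

In this paper we ask how large these artifacts are, and which features of the edges determine their size. For planar images we obtain the following answers.

- Let $D$ be bounded by a smooth Jordan curve whose curvature has only simple zeros. If $D$ is convex, then $\|R_\alpha\chi_D\|_\infty=O(1)$. If not, then $\|R_\alpha\chi_D\|_\infty\ge c\,\alpha^{-1/9}$ for small $\alpha$, and this blow-up occurs arbitrarily far from $D$ (Corollary 5.3).
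- Every centrally symmetric convex body satisfies $\|R_\alpha\chi_K\|_\infty\le C\log^2(2+|K|/\alpha)$ with an absolute constant (Theorem 3.4). The intersection of two discs attains this order (Theorem 4.1).
- Every bounded integrable image of bounded variation satisfies $\|R_\alpha g\|_\infty=O(\alpha^{-1/3})$. The annulus $1<|x|<2$ attains this order, whereas for $1<|x|<3$ the shrinkage stays bounded (Proposition 2.1, Theorem 5.4).

To our knowledge, these are the first results that relate the size of thresholded Fourier integrals to the geometry of the edges.

Most earlier estimates for thresholding depend only on the size of the coefficients. This holds for the rates in [1], for the converse results of Miller and Hohage [2], and for the coefficient conditions for greedy trigonometric approximation in [3, 4]. For our images, the corresponding bound is $O(\alpha^{-1/3})$, and it does not distinguish a disc from an annulus. As for pointwise behavior, wavelet thresholding converges almost everywhere (Tao [5]), while hard thresholding of Fourier series can diverge almost everywhere (Körner [6]). Nielsen [7] recently obtained divergence for a dense $G_\delta$ of continuous functions on every infinite compact abelian group. These theorems do not address a given piecewise constant image. For such images, the behavior of linear spherical summation is well understood [8].

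Several ideas used below come from elsewhere. A pointwise nonlinearity creates integer combinations of phases. This is the source of false images in nonlinear holography [9], and the focusing of such combinations appears in nonlinear geometric optics [10]. Affine combinations of two boundary points with parallel tangents trace the affine equidistants, whose cusps are studied in [11]. Our bound (7) is Podkorytov's chord estimate [12], and Lemma 3.3 is in the spirit of the cap coverings of Bárány and Larman [13].

Section 2 collects the basic estimates. Section 3 contains the upper bounds for convex sets, and Section 4 shows that the logarithmic bound is order-optimal. Non-convex sets are treated in Section 5 and noisy data in Section 6.

## 2 Soft-shrinkage of images with edges

We use $\hat g(\xi)=\frac1{2\pi}\int_{\mathbb R^2}g(x)e^{-ix\cdot\xi}dx$ and polar coordinates $\xi=r\theta$, $\theta=(\cos\vartheta,\sin\vartheta)$. Smooth means $C^\infty$. Constants may depend on the image unless they are called absolute.

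Let $T_\alpha=I-S_\alpha$, so that $|T_\alpha z|\le\alpha$. Both $S_\alpha$ and $T_\alpha$ are non-expansive on $\mathbb C$ and commute with multiplication by unimodular numbers. Moreover, $S_\alpha(cz)=cS_{\alpha/c}z$ for $c>0$. Hence, for every invertible affine map $M$,
$$R_\alpha(g\circ M^{-1})\circ M=R_{\alpha/|\det M|}\,g.\tag{1}$$
For $g\in\mathbb L^2$ we have $S_\alpha\hat g\in\mathbb L^1$, so $R_\alpha g$ is continuous. As in [1], put $\Omega_\alpha=\{|\hat g|>\alpha\}$.

**Proposition 2.1.** *Let $g\in\mathbb L^1(\mathbb R^2)\cap\mathbb L^\infty(\mathbb R^2)$ have bounded variation. Then $|\Omega_\alpha|\le C\alpha^{-4/3}$ and $\|R_\alpha g\|_\infty\le C\alpha^{-1/3}$.*

*Proof.* We have $\|g(\cdot+h)-g\|_2^2\le C|h|$. Averaging Plancherel's identity over $|h|\le1/\lambda$ gives $\int_{|\xi|\ge\lambda}|\hat g|^2\le C/\lambda$. Thus $|\Omega_\alpha|\le\pi\lambda^2+C/(\lambda\alpha^2)$, and we take $\lambda=\alpha^{-2/3}$. Finally, $\|S_\alpha\hat g\|_1=\int_\alpha^\infty|\Omega_\beta|\,d\beta$. $\square$

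A *cartoon* is a finite sum $g=\sum c_i\chi_{D_i}$, where $c_i\in\mathbb R\setminus\{0\}$ and the $D_i$ are bounded by pairwise disjoint smooth Jordan curves. Let $\Gamma$ be the union of these curves. We call $v\in\mathbb R$ *regular* if all critical points of $z\mapsto z\cdot(v,1)$ on $\Gamma$ are non-degenerate.

On an interval of regular values, denote the critical points by $x_j(v)$ and put
$$\phi_j(v)=x_j(v)\cdot(v,1),\qquad \rho_j=\phi_j''.$$
If $\Gamma$ is the graph of a function $\gamma$ near $x_j$, then $\phi_j'$ is the first coordinate of $x_j$, and $\rho_j=-1/\gamma''$ at that point. In particular, $\rho_j>0$ at a local maximum and $\rho_j<0$ at a local minimum.

**Lemma 2.2.** *Uniformly for $v$ in a compact interval of regular values and $\eta\ge1$, a cartoon satisfies*
$$\hat g(\eta v,\eta)=\eta^{-3/2}\sum_jA_j(v)e^{-i\eta\phi_j(v)}+O(\eta^{-5/2}).\tag{2}$$
*The $A_j$ are smooth, and if $x_j$ lies on $\partial D_i$, then*
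$$|A_j|^2=c_i^2|\rho_j|/(2\pi).\tag{3}$$

*Proof.* With the outer normal $\nu$, the divergence theorem gives
$$\hat\chi_D(\xi)=\frac i{2\pi|\xi|^2}\int_{\partial D}\xi\cdot\nu\,e^{-iz\cdot\xi}ds(z).$$
Now apply the method of stationary phase [14, Chapter VIII]. $\square$

Fix a smooth non-increasing function $\zeta_0$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\zeta(r)=\zeta_0(r)-\zeta_0(2r)$ and
$$I_\lambda(U,y)=\int_0^\infty\zeta(r/\lambda)\,U(r)\,e^{iry}\,r\,dr.$$
The next lemma treats all harmonics created by the nonlinearity at once.

**Lemma 2.3.** *Let $\lambda,w>0$, $y\in\mathbb R$ and $d=\operatorname{dist}(y,w\mathbb Z)$. The constants below are absolute.*

*(a) If $d\ge20/\lambda$, there is $h\in\frac{2\pi}w\mathbb N$ with $1/d\le h\le5/d$ such that every continuous $U$ satisfies*
$$|I_\lambda(U,y)|\le C\lambda^2\sup_{\lambda/4\le r\le2\lambda}|U(r+h)-U(r)|+C\lambda h\sup_{\lambda/4\le r\le3\lambda}|U(r)|.\tag{4}$$

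*(b) If $Q$ is continuous with period $2\pi/w$, then*
$$\big|I_\lambda\big(T_\alpha(r^{-3/2}Q),y\big)\big|\le C\alpha\lambda\min\{\lambda,1/d\}.\tag{5}$$

*Proof.* (a) Take $h=2\pi n/w$ with $n=\lceil w/(4d)\rceil$. Then $nd/w\in[1/4,3/4]$, so $|e^{-ihy}-1|\ge\sqrt2$ and $1/d\le h\le5/d\le\lambda/4$. With $\Psi(r)=r\zeta(r/\lambda)U(r)$ we have
$$(e^{-ihy}-1)I_\lambda(U,y)=\int\big(\Psi(r+h)-\Psi(r)\big)e^{iry}dr.$$
Since $r\zeta(r/\lambda)$ has a bounded derivative, (4) follows.

(b) The bound $C\alpha\lambda^2$ is immediate, so assume $d\ge20/\lambda$. The shift by $h$ multiplies $r^{-3/2}Q(r)$ by $(1+h/r)^{-3/2}$. Since $|T_\alpha(tz)-T_\alpha z|\le\alpha(t-1)$ for $t\ge1$, the first supremum in (4) is at most $C\alpha h/\lambda$. The second is at most $\alpha$. $\square$

Finally, suppose that $g$ is bounded and $|\hat g|\le C_0r^{-3/2}$. For small $\alpha$, let $\Lambda$ be the least power of two above $(C_0/\alpha)^{2/3}$. Then
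$$S_\alpha\hat g=\zeta_0(r/\Lambda)(\hat g-T_\alpha\hat g).$$
The linear term corresponds to a convolution with a kernel of fixed $\mathbb L^1$-norm. Therefore, uniformly in $x$,
$$R_\alpha g(x)=-\frac1{2\pi}\int\zeta_0(r/\Lambda)\,T_\alpha(\hat g(\xi))\,e^{ix\cdot\xi}d\xi+O(1).\tag{6}$$
We will decompose $\zeta_0(r/\Lambda)=\zeta_0(r)+\sum_\lambda\zeta(r/\lambda)$ with $\lambda=2,4,\dots,\Lambda$. Note that $\sum_\lambda\alpha\lambda^{3/2}=O(1)$.

## 3 Convex sets

We write $H(\theta)=\max_{z\in K}z\cdot\theta$ for the support function of a convex body $K$, and $w(\theta)=H(\theta)+H(-\theta)$ for its width.

### 3.1 Positive curvature

**Theorem 3.1.** *If $K$ has a smooth boundary of positive curvature, then $\sup_{\alpha>0}\|R_\alpha\chi_K\|_\infty<\infty$.*

*Proof.* By Proposition 2.1 we may assume that $\alpha$ is small. Lemma 2.2, applied in four rotated coordinate systems, gives
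$$e^{-irH(-\theta)}\hat\chi_K(r\theta)=r^{-3/2}\big(A_-(\theta)+A_+(\theta)e^{-irw(\theta)}\big)+O(r^{-5/2})$$
with bounded $A_\pm$. The remainder is integrable over $|\xi|\ge1$ and $T_\alpha$ is non-expansive, so the remainder changes (6) by $O(1)$. Put
$$\beta(\theta)=\frac{x\cdot\theta+H(-\theta)}{w(\theta)},\qquad d=w\operatorname{dist}(\beta,\mathbb Z).$$
By (5) and (6),
$$|R_\alpha\chi_K(x)|\le C+C\sum_\lambda\alpha\lambda\int_{S^1}\min\{\lambda,1/d\}\,d\theta.$$
It suffices to prove, uniformly in $x$ and for small $\varepsilon$, that
$$|\{\theta:\operatorname{dist}(\beta,\mathbb Z)\le\varepsilon\}|\le C\sqrt\varepsilon.$$
Indeed, the last integral is then $O(\sqrt\lambda)$, and the sum is $O(1)$.

Let $\rho_\pm>0$ be the radii of curvature at the points with outer normal $\pm\theta$. With primes denoting $d/d\vartheta$, we have $H''+H=\rho_+$. Consequently
$$(w^2\beta')'=w\big(\rho_--\beta(\rho_++\rho_-)\big).$$
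Choose $c\in(0,1/2)$ so small that $(1-c)\rho_+-c\rho_-\ge c$ for all $\theta$. Then $(1-c)H(\theta)-cH(-\theta)$ is a support function. The set $J=\{\beta>1-c\}$ is the set where $x\cdot\theta$ exceeds this function, so it is an arc or empty.

In the variable $s$ with $ds=d\vartheta/w^2$, we have $\beta_{ss}\le-c\min w^3$ on $J$. Van der Corput's lemma [14, Chapter VIII] states that $|\int e^{i\Phi}|\le C\kappa^{-1/2}$ over any interval on which $|\Phi''|\ge\kappa$. Hence $|\int_Je^{2\pi in\beta}ds|\le C|n|^{-1/2}$ for $n\ne0$.

With $N=\lfloor1/(2\varepsilon)\rfloor$, the indicator of $\{\operatorname{dist}(\beta,\mathbb Z)\le\varepsilon\}$ is majorized by the Fejér sum
$$\frac CN\sum_{|n|<N}\Big(1-\frac{|n|}N\Big)e^{2\pi in\beta}.$$
Integration proves the claim on $J$. Since $\beta(-\theta)=1-\beta(\theta)$, it also holds on $\{\beta<c\}$. Everywhere else $\operatorname{dist}(\beta,\mathbb Z)\ge c$. $\square$

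### 3.2 Centrally symmetric bodies

Without smoothness there is no expansion like (2), and we work with chords instead. In this subsection all constants are absolute.

Let $K=-K$. By John's theorem, a linear image of $K$ lies between the centered discs of radii $1$ and $\sqrt2$. In view of (1), we assume that $K$ is in this position. Let $\ell(t)=\ell_\theta(t)$ be the length of the chord of $K$ at depth $t$, that is, on the line $z\cdot\theta=H-t$. This function is concave on $[0,w]$ and symmetric about $H=w/2$. It is therefore non-decreasing on $[0,H]$. Put
$$u(r)=e^{-irH}\hat\chi_K(r\theta)=\frac1{2\pi}\int_0^w\ell(t)e^{-irt}dt.$$

**Lemma 3.2.** *For $r\ge1$ and $h\in\frac{2\pi}w\mathbb N$ with $h\le r$,*
$$|u(r)|\le C\,\ell(1/r)/r,\tag{7}$$
$$|u(r+h)-u(r)|\le C\,h\,\ell(1/h)/r^2.\tag{8}$$

*Proof.* The function $\ell$ is an integral, with respect to a positive measure on $[0,H]$, of the trapezoids
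$$\tau_s(t)=\min\{1,\,t/s,\,(w-t)/s\},\qquad\tau_0=1.$$
The right-hand sides of (7) and (8) are linear in $\ell$, so it suffices to consider $\ell=\tau_s$. In that case
$$2\pi u(r)=-r^{-2}\big(N(r)+e^{-irw}\overline{N(r)}\big),\qquad N(r)=\frac{1-e^{-irs}}s,$$
where $N(r)=ir$ if $s=0$. We have
$$|N(r)|\le2\min\{r,1/s\},\qquad|N(r+h)-N(r)|\le2\min\{h,1/s\}.$$
Both claims follow, because $e^{-ihw}=1$, $r^{-2}-(r+h)^{-2}\le2h/r^3$, and $\min\{t,1/s\}=t\,\tau_s(1/t)$ for $t\ge1$. $\square$

**Lemma 3.3.** *Let $M$ be a convex body containing the disc $B(0,\varepsilon)$. Let $H_M$ be its support function, and $m(\theta)$ the length of its chord through $0$ perpendicular to $\theta$. Then*
$$\int_{S^1}\frac{m(\theta)}{H_M(\theta)}\,d\theta\le C\log\frac{|M|}{\varepsilon^2}.$$

*Proof.* Let $V(\theta)$ be the area of the cap $M\cap\{z\cdot\theta\ge0\}$, so that $\varepsilon^2\le V\le|M|$. Since $m$ is even, at the cost of a factor $2$ we may integrate only over those $\theta$ with $H_M(\theta)\le H_M(-\theta)$. For these, concavity shows that the chords of the cap perpendicular to $\theta$ have length at most $2m$. Hence $V\le2mH_M$, and $m/H_M\le2m^2/V$.

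Fix $t>0$, and split the closed set $\{V\le t\}$ along four closed quarter circles. Within each quarter, all its caps lie in the union of the two caps that belong to its extreme directions. Thus the chords with $V\le t$ sweep out an area of at most $8t$. The area formula in polar coordinates gives $\int_{\{V\le t\}}m^2d\theta\le Ct$. Summing over dyadic ranges of $V$ proves the lemma. $\square$

**Theorem 3.4.** *There is an absolute constant $C$ such that, for every centrally symmetric convex body $K\subset\mathbb R^2$ and every $\alpha>0$,*
$$\|R_\alpha\chi_K\|_\infty\le C\log^2\big(2+|K|/\alpha\big).$$

*Proof.* The statement is invariant under (1), so we keep the normalization above. By (7), $S_\alpha\hat\chi_K$ is supported in $r\le\max\{1,C/\alpha\}$, and it is bounded by $1$. It is therefore enough to show, for $\lambda\ge4$ and all $x$, that
$$\Big|\int\zeta(r/\lambda)\,S_\alpha(\hat\chi_K)\,e^{ix\cdot\xi}d\xi\Big|\le C\log\lambda.$$
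The amplitude in this integral has Lipschitz constant $O(1)$. One integration by parts bounds the integral by $C\lambda^2/|x|$, so we may assume $|x|\le\lambda^2$.

*Radial integrals.* The integral equals $\int_{S^1}I_\lambda(S_\alpha u,\,x\cdot\theta+H)\,d\theta$. Put
$$d_0=\operatorname{dist}\big(x\cdot\theta,(2\mathbb Z+1)H\big),\qquad d=\max\{d_0,1/\lambda\}\le H.$$
We claim that
$$|I_\lambda(S_\alpha u,\,x\cdot\theta+H)|\le C\,\ell(d)/d.\tag{9}$$
If $d_0\ge20/\lambda$, then (4), (7) and (8) give the bound $Ch\big(\ell(1/h)+\ell(4/\lambda)\big)$. This is at most $C\ell(d)/d$, since $\ell$ is non-decreasing on $[0,H]$. If $d_0<20/\lambda$, then (7) gives the bound $C\lambda\ell(2/\lambda)$, which suffices because $\ell(2/\lambda)\le2\ell(1/\lambda)\le2\ell(d)$.

It remains to integrate (9). Let $\beta=x\cdot\theta/H(\theta)$ and $\|x\|=\max\beta$. For odd $n$, let $\Theta_n=\{|\beta-n|\le1\}$. On this set $d_0=H|\beta-n|$. By symmetry we need only consider $1\le n\le\|x\|+1$.

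*The terms with $n\le\|x\|-3$.* Here we use only $\ell\le C$. Parametrize the directions by the points $\xi=\theta/H(\theta)$ on the boundary of the polar body of $K$. Then $\beta=x\cdot\xi$, and $d\theta$ is at most a constant times arc length.

Rotate so that $x=(|x|,0)$. Over $|\xi_1|<\|x\|/|x|$, this boundary consists of two graphs $\xi_2=f(\xi_1)$ with monotone $f'$. Let $J_n$ be the interval on which $\big||x|\xi_1-n\big|\le1$. By monotonicity,
$$\sup_{J_n}(1+|f'|)\le\frac{|x|}2\int_{J_{n-2}\cup J_{n+2}}(1+|f'|)\,d\xi_1.$$
Also,
$$\int_{J_n}\frac{d\xi_1}{\max\{||x|\xi_1-n|,\,1/\lambda\}}\le\frac{C\log\lambda}{|x|}.$$
Multiplying and summing over $n$, we see that these terms contribute at most $C\log\lambda\int(1+|f'|)\,d\xi_1\le C\log\lambda$.

*The remaining terms.* There are at most two. For each, put
$$\Phi=nH-x\cdot\theta,\qquad M=\operatorname{conv}\big((nK-x)\cup B(0,1/\lambda)\big).$$
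On $\Theta_n$ we have $|\Phi|\le d$ and $H_M=\max\{\Phi,1/\lambda\}\le d$. The chord of $nK-x$ at depth $d$ has length $n\ell(d/n)\ge\ell(d)$. Within $M$, it lies at depth $H_M-\Phi+d$, which is between $H_M$ and $3d$.

For a convex body, chord length divided by depth is a non-increasing function of the depth. The chord of $M$ at depth $H_M$ passes through $0$. Therefore
$$\ell(d)/d\le3\,m(\theta)/H_M(\theta).$$
Since $|M|\le C\lambda^4$, Lemma 3.3 bounds the integral over $\Theta_n$ by $C\log\lambda$. $\square$

## 4 Order optimality

Both logarithms in Theorem 3.4 are needed, even for one fixed body. Let $q=(\frac12,-\frac12)$, and consider the lens $K=B(q,1)\cap B(-q,1)$. It has right-angled tips at $\pm p$, where $p=(\frac12,\frac12)$.

**Theorem 4.1.** *For this lens and $\alpha\to0$,*
$$R_\alpha\chi_K(p)=\frac{\log^2(1/\alpha)}{36\pi^2}+O\big(\log(1/\alpha)\big).$$

*Proof.* Put $L=\log(1/\alpha)$ and $\sigma=\min\{|\cos\vartheta|,|\sin\vartheta|\}$. The function $\hat\chi_K$ is real and even, and the divergence theorem gives
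$$\hat\chi_K(\xi)=\frac1{\pi r}\int_{\pi/2}^\pi\cos(t-\vartheta)\,\sin\big(q\cdot\xi+r\cos(t-\vartheta)\big)\,dt.$$
Van der Corput's estimates give $|\hat\chi_K|\le Cr^{-3/2}$, so (6) applies.

If $\xi_1\xi_2>0$, then $|\sin(t-\vartheta)|\ge\sigma$ on the interval of integration. Two integrations by parts give
$$\hat\chi_K(\xi)=-\frac{\cos(p\cdot\xi)}{\pi\xi_1\xi_2}+O\big((r\sigma)^{-3}\big).\tag{10}$$
If $\xi_1\xi_2<0$, there is one stationary point, at distance at least $\sigma$ from the endpoints. Extend the integral by a smooth cutoff around this point. By one integration by parts, the added pieces are $O(1/(r\sigma))$. For $r\ge1$, stationary phase now gives
$$\hat\chi_K=Z+O(r^{-2}\sigma^{-1}),\qquad Z=\sqrt{2/\pi}\;r^{-3/2}\cos\big(rH-\tfrac{3\pi}4\big).\tag{11}$$
In these directions $H=1-\frac12(|\cos\vartheta|+|\sin\vartheta|)$. It follows that
$$H-|p\cdot\theta|=1-\sqrt{1-\sigma^2}\ge\sigma^2/2.$$

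*The quadrants $\xi_1\xi_2<0$.* Consider the dyadic piece $r\sim\lambda$ of (6) at $x=p$. The directions with $\sigma\le\lambda^{-1/2}$ contribute $O(\alpha\lambda^{3/2})$, since $|T_\alpha|\le\alpha$.

For the other directions, first replace $\hat\chi_K$ by $Z$. We apply (5) with $w=2H$, $y=p\cdot\theta+H$ and $d\ge\sigma^2/2$. The contribution is at most
$$C\int_{\lambda^{-1/2}}^1\alpha\lambda\sigma^{-2}d\sigma\le C\alpha\lambda^{3/2}.$$
To estimate the error of this replacement, note that $\hat\chi_K$ and $Z$ are real. Hence $T_\alpha\hat\chi_K=T_\alpha Z$ unless $|Z|\le\alpha+|\hat\chi_K-Z|$. By (11), this happens only on a set of $r\in[\lambda/2,2\lambda]$ of measure at most $C\lambda(\alpha\lambda^{3/2}+\lambda^{-1/2}\sigma^{-1})$. So the error is at most
$$C\int_{\lambda^{-1/2}}^1\big(\alpha\lambda^{3/2}+\lambda^{-1/2}\sigma^{-1}\big)\frac{d\sigma}\sigma\le C\alpha\lambda^{3/2}L+C.$$
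After summation over $\lambda$, these quadrants contribute $O(L)$.

*The quadrants $\xi_1\xi_2>0$.* The part where $\xi_1\xi_2<1/\alpha$ and $r\le2\Lambda$ has measure $O(L/\alpha)$, so it contributes $O(L)$. On the remaining part,
$$E=\{\xi_1\xi_2\ge1/\alpha,\ r\le2\Lambda\},$$
we have $r\sigma\ge1/(\alpha r)\ge c\sqrt r$. Thus the remainder in (10) has integral $O(L)$ over $E$. The main term in (10) has modulus less than $\alpha$ on $E$, so $T_\alpha$ does not change it. Consequently
$$R_\alpha\chi_K(p)=\frac1{4\pi^2}\int_E\zeta_0(r/\Lambda)\,\frac{1+\cos(\xi_1+\xi_2)}{\xi_1\xi_2}\,d\xi+O(L).$$
Along each ray, $r\zeta_0(r/\Lambda)/(\xi_1\xi_2)$ is non-increasing and at most $2\alpha\Lambda$. Hence the oscillating term is $O(1)$.

For the other term, use the coordinates $s_j=\log|\xi_j|$. Up to an area $O(L)$, each of the two quadrants becomes the triangle
$$\{s_1+s_2\ge L,\ \ s_1\le2L/3,\ \ s_2\le2L/3\}.$$
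This triangle has area $L^2/18$, which gives the stated constant. $\square$

## 5 Non-convex sets

### 5.1 A criterion for blow-up

Let $g$ be a cartoon and $v_0$ a regular value. For $n\ge1$ and $y\in\mathbb R^2$, define
$$G_n(y)=\sum A_{j_0}\cdots A_{j_n}\,\overline{A_{i_1}\cdots A_{i_n}}.$$
The sum runs over all ordered tuples with
$$\sum_{k=0}^nx_{j_k}-\sum_{k=1}^nx_{i_k}=y,\qquad\sum_{k=0}^n\rho_{j_k}-\sum_{k=1}^n\rho_{i_k}=0,\tag{12}$$
and all quantities are evaluated at $v_0$. Geometrically, (12) says that a combination of edges passes through $y$ with radius of curvature zero.

**Lemma 5.1.** *If $G_n(y)\ne0$, then for every neighborhood $U$ of $y$,*
$$\liminf_{\alpha\to0}\ \alpha^{1/9}\sup_U|R_\alpha g|>0.$$

*Proof.* After the shear $z\mapsto(z_1,z_2+v_0z_1)$ and a translation, we may assume by (1) that $v_0=0$ and $y=0$. Then $x_j(0)=(\phi_j'(0),\phi_j(0))$. For $t>0$ and $u\in\mathbb R$, put
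$$Z_\lambda(t,u)=\sum_jA_j(0)\exp\big(-i\lambda t\,\phi_j(\lambda^{-1/3}u)\big).$$
Every term of $Z_\lambda|Z_\lambda|^{2m}$ is a constant times $\exp(-i\lambda t\,\Phi(\lambda^{-1/3}u))$, where $\Phi$ is a signed sum of the $\phi_j$. Let $\lambda\to\infty$.

- If $\Phi(0)=\Phi'(0)=\Phi''(0)=0$, the exponential tends locally uniformly to $\exp(-it\Phi'''(0)u^3/6)$.
- Otherwise $|\lambda\Phi(\lambda^{-1/3}u)|\to\infty$ for every $u\ne0$. By the Riemann–Lebesgue lemma in $t$, the exponential tends weak-$*$ to zero.

Let $B=\sum|A_j(0)|$. Let $\mathcal A$ be the space of continuous functions $F(z)=f(|z|)z/|z|$ on $|z|\le B$, with $f(0)=0$, under the supremum norm. The functions $z|z|^{2m}$ span a dense subspace. So for every $F\in\mathcal A$, the functions $F(Z_\lambda)$ have a continuous weak-$*$ limit $WF$, and $\|WF\|_\infty\le\|F\|_\infty$.

By (12), $W(z|z|^{2n})(1,0)=G_n(0)\ne0$. The functions $S_a$, $a>0$, also span a dense subspace of $\mathcal A$, by piecewise linear approximation. Hence $(WS_a)(1,0)\ne0$ for some $a>0$.

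Now put $\lambda=(a/\alpha)^{2/3}$. By (2), locally uniformly in $(t,u)$,
$$S_\alpha\hat g(\lambda^{2/3}tu,\lambda t)=(\lambda t)^{-3/2}\big(S_{at^{3/2}}Z_\lambda(t,u)+o(1)\big).$$
We have $|S_{at^{3/2}}z-S_az|\le a|t^{3/2}-1|$. Thus a smooth probability density $\omega$, supported close enough to $(1,0)$, satisfies
$$\liminf_{\lambda\to\infty}\Big|\iint S_{at^{3/2}}(Z_\lambda)\,\omega\,dt\,du\Big|>0.$$
Define a Schwartz function $P$ by $\hat P(tu,t)=t^{1/2}\omega(t,u)$, and set $P_\lambda(x)=\lambda^{5/3}P(\lambda^{2/3}x_1,\lambda x_2)$. Plancherel's theorem and $d\xi=\lambda^{5/3}t\,dt\,du$ give
$$|\langle R_\alpha g,P_\lambda\rangle|\ge c\lambda^{1/6}$$
for large $\lambda$. On the other hand,
$$|\langle R_\alpha g,P_\lambda\rangle|\le\|P\|_1\sup_U|R_\alpha g|+\|g\|_2\,\|P_\lambda\|_{\mathbb L^2(\mathbb R^2\setminus U)},$$
and the last term tends to zero. Since $\lambda^{1/6}=(a/\alpha)^{1/9}$, the lemma follows. $\square$

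### 5.2 Inflection points

The terms of $G_n(y)$ may cancel, in particular when the image has symmetries. Near an inflection point we can find a sum with at most two distinct products, and these cannot cancel. No genericity assumption is needed.

**Theorem 5.2.** *Let $g$ be a cartoon. Suppose that the curvature of $\Gamma$ has at least one zero and that all its zeros are simple. Then there are points $y_n$ with $|y_n|\to\infty$ such that, for each $n$ and every neighborhood $U$ of $y_n$,*
$$\liminf_{\alpha\to0}\ \alpha^{1/9}\sup_U|R_\alpha g|>0.$$

*Proof.* Rotate so that some inflection point has a horizontal tangent. The set $\mathcal Z$ of points of $\Gamma$ with a horizontal tangent is finite. Near each of them $\Gamma$ is the graph of a function $\gamma$, and we solve $\gamma'=-v$ for small $v>0$.

- A point of non-zero curvature yields one branch $x_j(v)$, and $\rho_j$ is smooth up to $v=0$.
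- At an inflection point, $\gamma'(t)=c(t-t_0)^2+O(|t-t_0|^3)$ with $c\ne0$. It yields no branch if $c>0$ and two branches if $c<0$. For these two, the $\rho_j$ have opposite signs and $|\rho_j|\asymp v^{-1/2}$. We call them *singular*.

After a reflection in the vertical axis if necessary, singular branches exist. All small $v>0$ are regular. We write $x_j(0)$ for the limit of $x_j(v)$.

*Choice of the tuple.* Take a vector $e$ close to $(0,1)$ such that $z\mapsto e\cdot z$ is injective on $\mathcal Z$. Its maximum and minimum on $\mathcal Z$ are attained at a highest and a lowest point of $\Gamma$. These are not inflection points. Call their branches $x_1$ and $x_2$, and put $a=\rho_1>0$ and $b=-\rho_2>0$. Define the *defects*
$$d_j^+=e\cdot(x_1(0)-x_j(0)),\qquad d_j^-=e\cdot(x_j(0)-x_2(0)).$$
They are positive, except that $d_1^+=d_2^-=0$.

Let $d_*$ be the least defect of either kind among the singular branches. The reflection $z\mapsto-z$ exchanges the two kinds, so we may assume $d_*=d_s^+$ with $s$ singular. The two branches from one inflection point have the same defects, so we may also assume $\rho_s<0$.

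Since $\rho_s\to-\infty$ as $v\to0$, for every large $n$ there is $v_n\asymp n^{-2}$ with
$$\rho_s+n(a+b)=0\quad\text{at }v_n.$$
From now on we evaluate at $v_n$, and we put $y_n=x_s+n(x_1-x_2)$. Then $|y_n|\to\infty$. By Lemma 5.1, it remains to show that $G_n(y_n)\ne0$ for large $n$.

*The tuples in (12).* Call an entry $j_k\ne1$ or $i_k\ne2$ a *replacement*. The equations (12) for $y=y_n$ become
$$\sum(x_1-x_{j_k})+\sum(x_{i_k}-x_2)=x_1-x_s,$$
$$\sum(\rho_1-\rho_{j_k})+\sum(\rho_{i_k}-\rho_2)=\rho_1-\rho_s,$$
and only replacements contribute to the sums.

Multiply the first equation by $e$. Each replacement contributes its positive defect plus $o(1)$, and the total is $d_*+o(1)$. So the number of replacements is bounded independently of $n$. The right side of the second equation tends to infinity, so some replacement is singular. It contributes at least $d_*+o(1)$ to the first equation, and is therefore the only replacement.

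If the replacement is a $j_k$, it must be $s$. These tuples contribute
$$(n+1)A_sA_1^n\overline{A_2}^{\,n}\ne0.$$
If it is an $i_k=i$, then $x_i=x_1+x_2-x_s$ and $\rho_i=n(a+b)+a-b$. There is at most one such $i$. If it exists, these tuples contribute
$$nA_1^{n+1}\overline{A_2}^{\,n-1}\overline{A_i}.$$

*Absence of cancellation.* By (3), the squared modulus of the quotient of the two contributions is
$$\kappa\,\frac{(n+1)^2}{n^2}\cdot\frac ba\cdot\frac{n(a+b)}{n(a+b)+a-b}.$$
Here $\kappa$ belongs to a finite set determined by the gray values $c_i$. Let $a_0,b_0$ be the values of $a,b$ at $v=0$. Since $v_n=O(n^{-2})$, the expression equals
$$\kappa\frac{b_0}{a_0}\Big(1+\frac1n\Big(2-\frac{a_0-b_0}{a_0+b_0}\Big)+O(n^{-2})\Big).$$
The coefficient of $1/n$ in the bracket exceeds $1$. Whether or not $\kappa b_0=a_0$, the expression differs from $1$ for large $n$. Hence $G_n(y_n)\ne0$. $\square$

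**Corollary 5.3.** *Let $D$ be bounded by a smooth Jordan curve whose curvature has only simple zeros, possibly none. Then $\sup_{\alpha>0}\|R_\alpha\chi_D\|_\infty<\infty$ if and only if $D$ is convex. If $D$ is not convex, then for every $R>0$,*
$$\liminf_{\alpha\to0}\ \alpha^{1/9}\sup_{|x|>R}|R_\alpha\chi_D(x)|>0.$$

*Proof.* The curvature of a convex curve does not change sign, so it has no simple zeros, and Theorem 3.1 applies. The curvature of a non-convex Jordan curve changes sign, and Theorem 5.2 applies. $\square$

### 5.3 Two annuli

The lens shows that Corollary 5.3 fails for boundaries with corners. The following examples show that it also fails for two boundary curves, and that Proposition 2.1 is order-optimal.

**Theorem 5.4.** *Let $g_k$ be the characteristic function of $\{1<|x|<k\}$. Then $\sup_{\alpha>0}\|R_\alpha g_3\|_\infty<\infty$, whereas $\alpha^{1/3}R_\alpha g_2(0)$ has a strictly negative limit as $\alpha\to0$.*

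*Proof.* The asymptotics of the Bessel function $J_1$ give $\hat g_k=r^{-3/2}Q_k(r)+O(r^{-5/2})$, where
$$Q_k(r)=\sqrt{2/\pi}\,\Big(\sqrt k\cos\big(kr-\tfrac{3\pi}4\big)-\cos\big(r-\tfrac{3\pi}4\big)\Big).$$
The function $e^{-ir}Q_3(r)$ has period $\pi$. So (5) applies with $w=2$ and $y=x\cdot\theta+1$, and the proof of Theorem 3.1 for the unit disc carries over unchanged.

For $k=2$, substitute $r=\alpha^{-2/3}t$ in $R_\alpha g_2(0)=\int_0^\infty S_\alpha(\hat g_2)\,r\,dr$. This gives
$$\alpha^{1/3}R_\alpha g_2(0)=\int_0^\infty t^{-1/2}S_{t^{3/2}}\big(Q_2(\alpha^{-2/3}t)\big)\,dt+o(1).$$
Put $f(z)=z|z|^{1/3}$. Since $\int_0^\infty t^{-1/2}S_{t^{3/2}}(z)\,dt=\frac32f(z)$, averaging over the fast variable shows that the limit is the mean value of $\frac32f(Q_2)$.

With $s=r-3\pi/4$, we have $Q_2=-\sqrt{2/\pi}\,(Y+X)$, where $Y=\cos2s+\sin2s$ and $X=\cos s$. By the shift $s\mapsto s+\pi$, the function $f(Y+X)$ has the same mean as $F(Y,|X|)$, where
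$$F(y,x)=\tfrac12\big(f(y+x)+f(y-x)\big).$$
This function is odd in $y$. For $y>0$ it is strictly increasing in $x\ge0$.

The reflection $s\mapsto3\pi/4-s$ sends $Y$ to $-Y$, and it sends $X$ to a function $X_*$ with $X^2-X_*^2=Y/2$. Thus twice the mean of $F(Y,|X|)$ is the mean of $F(Y,|X|)-F(Y,|X_*|)$. This difference is positive wherever $Y\ne0$. $\square$

## 6 Application to noisy data

So far we have shrunk exact data. Under a mild condition on the parameter, noise can neither cause nor remove the growth found above.

**Theorem 6.1.** *Let $g$ be as in Proposition 2.1, and let $\|g^\delta-g\|_2\le\delta$. Then*
$$\|R_\alpha g^\delta-R_\alpha g\|_\infty\le C\big(\delta\alpha^{-2/3}+\delta^2/\alpha\big).$$
*In particular, for each fixed image, the conclusions of Theorems 3.1, 3.4, 4.1, 5.2 and 5.4 and of Corollary 5.3 hold for $R_\alpha g^\delta$ when $\delta\le\alpha^{2/3}\le1$, with constants that may depend on the image.*

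*Proof.* The difference $S_\alpha\hat g^\delta-S_\alpha\hat g$ has $\mathbb L^2$-norm at most $\delta$. It vanishes outside $\Omega_{\alpha/2}\cup\{|\hat g^\delta-\hat g|>\alpha/2\}$. By Proposition 2.1 and Chebyshev's inequality, this set has measure at most $C\alpha^{-4/3}+4\delta^2/\alpha^2$; compare [1, Lemma 2.2]. The Cauchy–Schwarz inequality bounds the $\mathbb L^1$-norm of the difference, which proves the estimate. For $\delta\le\alpha^{2/3}\le1$, the right-hand side is $O(1)$. $\square$

For small $\delta$, the condition covers every a-priori rule $\alpha=\delta^\kappa$ with $0<\kappa\le3/2$, including $\alpha=\delta$.

## 7 Conclusions

The size of the artifacts of Fourier soft-shrinkage depends on the geometry of the edges. Among smooth Jordan domains whose curvature has only simple zeros, boundedness characterizes convexity, and every non-convex domain produces growth of order at least $\alpha^{-1/9}$. For centrally symmetric convex bodies of fixed area, the worst possible order is exactly $\log^2(1/\alpha)$. For bounded integrable images of bounded variation it is exactly $\alpha^{-1/3}$.

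Two questions remain open. We have proved $\alpha^{-1/9}$ only as a lower bound, and we do not know for which non-convex domains it is the true order. We also do not know whether Theorem 3.4 holds without central symmetry. Our proof uses symmetry to control the chords at both ends of a body by the geometry at one end.
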